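# Rank Splitting for CANDECOMP/PARAFAC: Necessary and Sufficient Conditions on the Kruskal Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank splitting writes a rank-$R$ tensor as a sum of Tucker blocks whose sizes add up to $R$. Phan, Tichavský and Cichocki showed that two such blocks have the expected ranks when two factor matrices have full column rank. We determine exactly which Kruskal ranks guarantee this conclusion, for tensors of every order. One factor matrix of full column rank can be enough. For order-3 tensors we also solve the problem for any number of blocks of any sizes. With three or more blocks, the rank may exceed all dimensions of the tensor, and Kruskal's uniqueness theorem is the special case of blocks of size one.

## I. Introduction

If a rank-$R$ matrix is a sum of matrices of ranks $K$ and $R-K$, the two summands can be factorised separately. For the CANDECOMP/PARAFAC decomposition (CPD), such a reduction is harder to obtain. Even removing a best rank-1 approximation can raise the rank [2].

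Phan, Tichavský and Cichocki therefore based tensor deflation on multilinear ranks [1], [3]. Their rank splitting theorem [1, Theorem 1] concerns a rank-$R$ tensor with two factor matrices of full column rank. Suppose it is the sum of a block of multilinear rank $(K,\ldots,K)$, $K\le R-K$, and a block of multilinear rank at most $(R-K,\ldots,R-K)$. Then the blocks have ranks $K$ and $R-K$. Full column rank in two modes also underlies the basic uniqueness results for block terms [4], [5] and the recursive splitting algorithm of [6].

Uniqueness of the CPD needs much less, by the theorem of Kruskal [7], [8] and its extension by Lovitz and Petrov [9]. Under Kruskal's condition, recent work also determines the border rank [10] and computes the CPD in polynomial time [11]. These results compare a CPD with sums of at most $R$ rank-1 tensors, or with limits of such sums. They do not cover rank splitting, because a $K\times K\times K$ block can have rank and border rank of order $K^2$.

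This paper gives the optimal form of the two-block theorem in terms of Kruskal ranks (Section II). Section III treats any number of blocks. It first recovers their subspaces, and then characterises exact splitting for order 3. Examples follow in Section IV and conclusions in Section V. The proofs, given in the appendices, remove terms by projections, as in Rhodes' proof of Kruskal's theorem [12]. One counterexample adapts the Vandermonde construction of Derksen [13].

## II. Preliminaries

Tensors are real and of order $N\ge3$. We write $\circ$ for the outer product, $\odot$ for the Khatri–Rao product, and $[R]=\{1,\ldots,R\}$. The *mode-$n$ space* of a tensor is the column space of its mode-$n$ matricization. A matrix has *k-rank at least $k$* if any $k$ or fewer of its columns are linearly independent.

Fix integers $R\ge k_1\ge\cdots\ge k_N\ge1$ and put $d_n=R-k_n$. Let $\mathbb T(R;k)$ be the family of rank-$R$ tensors

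$$\mathcal Y=\sum_{r=1}^R\mathcal X_r,\qquad \mathcal X_r=b_r^{(1)}\circ\cdots\circ b_r^{(N)},$$

of any size, whose factor matrices $\mathbf B^{(n)}=[b^{(n)}_1,\ldots,b^{(n)}_R]$ have k-rank at least $k_n$. For $S\subseteq[R]$, put

$$\mathcal Y_S=\sum_{r\in S}\mathcal X_r,\qquad L_n(S)=\operatorname{span}\{b_r^{(n)}:r\in S\}.$$

Kruskal's condition is

$$\sum_{n=1}^N(k_n-1)\ge 2R-1. \tag{1}$$

We use three known results.

- **(P1)** Under (1), every expression of $\mathcal Y$ as a sum of at most $R$ rank-1 tensors consists of the terms $\mathcal X_r$ [7], [8].
- **(P2)** A sum of $R$ rank-1 tensors with $\sum_n(k_n-1)\ge2R-2$ has rank $R$ [9, Sections 1.3 and 7.1].
- **(P3)** If $\{\mathcal X_r:r\in T\}$ is a minimal linearly dependent family of rank-1 tensors, then $\sum_n(\dim L_n(T)-1)\le|T|-2$ [9, Theorem 4].

Let $m\ge2$, $K_1\ge\cdots\ge K_m\ge1$ and $\sum_jK_j=R$. A **splitting of type $(K_1,\ldots,K_m)$** is a decomposition

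$$\mathcal Y=\mathcal G_1+\cdots+\mathcal G_m$$

in which the mode-$n$ space $U_j^{(n)}$ of $\mathcal G_j$ has dimension at most $K_j$ for all $n$. It is a **grouping** if $\mathcal G_j=\mathcal Y_{S_j}$ for a partition of $[R]$ with $|S_j|=K_j$.

A grouping has $\operatorname{rank}\mathcal G_j=K_j$ for all $j$. Conversely, under (1), a splitting with $\operatorname{rank}\mathcal G_j\le K_j$ for all $j$ is a grouping, by (P1).

To *reduce* mode $n$ modulo a subspace $P$ means to multiply in that mode by a matrix with kernel $P$. Our basic tool says that certain reductions cannot annihilate a tensor through cancellation between its terms.

**Lemma 1 (No cancellation).** *Let $\mathcal Y=\sum_{r=1}^Ra_r\circ b_r\circ c_r$ have nonzero terms and factor matrices $\mathbf A,\mathbf B,\mathbf C$. Assume that $\mathbf C$ has k-rank at least $k$ and that $\operatorname{rank}\mathbf A+\operatorname{rank}\mathbf B+k\ge2R+2$. Suppose $\mathcal Y$ vanishes when modes 1 and 2 are reduced modulo $P$ and $Q$, where $\dim P+\dim Q\le R$. Then for every $r$, $a_r\in P$ or $b_r\in Q$.*

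*Proof.* See Appendix A.

**Theorem 1 (Rank splitting into two blocks).** *Let $R\ge3$, $K_1\ge K_2\ge1$ and $K_1+K_2=R$. The following are equivalent.*

1. *Every splitting of type $(K_1,K_2)$ of every tensor in $\mathbb T(R;k)$ has blocks of ranks $K_1$ and $K_2$.*
2. *Either $k_2=R$, or*

$$k_1=R,\qquad k_2>K_1,\qquad \sum_{n\ge2}(k_n-1)\ge R. \tag{2}$$

*Under (2), every such splitting is a grouping.*

*Proof.* See Appendices B and E.

The alternative $k_2=R$ is the theorem of [1], without its assumption of exact multilinear rank. The alternative (2) and the necessity are new.

## III. Splitting into Several Blocks

### A. Recovery of the subspaces

By Theorem 1, two blocks can have the wrong ranks when no factor matrix has full column rank. Their subspaces are nevertheless correct in a wide range.

**Theorem 2 (Subspace recovery).** *Let $\mathcal Y\in\mathbb T(R;k)$ and $K_1<k_N$. Assume one of the following:*

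- *$N=3$, condition (1) holds, and $m=2$ or $K_1\le k_1-2$;*
- *$N\ge4$ and $N(k_N-1)\ge2R-1$.*

*Then for every splitting there is a partition with $|S_j|=K_j$ and $U_j^{(n)}=L_n(S_j)$ for all $j$ and $n$. Hence the splittings of $\mathcal Y$ are exactly*

$$\mathcal G_j=\mathcal Y_{S_j}+\mathcal E_j,\qquad \mathcal E_j\in\bigotimes_nL_n(S_j),\qquad\sum_j\mathcal E_j=0.$$

*Proof.* See Appendix C.

For $m=2$, the tensor $\mathcal E_1=-\mathcal E_2$ ranges over $\bigotimes_n\big(L_n(S_1)\cap L_n(S_2)\big)$. This space has dimension

$$\prod_n\big(R-\operatorname{rank}\mathbf B^{(n)}\big). \tag{3}$$

### B. Exact splitting of order-3 tensors

With more than two blocks, the ambiguity can vanish even when all factor matrices are rank deficient. Consider the conditions

- **(C1)** $k_1+k_2+k_3\ge2R+2$;
- **(C2)** $K_1<k_2$;
- **(C3)** $K_1+K_2\le k_1$;
- **(C4)** if $m\ge3$ and $K_1+K_2=k_1$, then $2\le K_2<k_3$;
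- **(C5)** if $m\ge3$ and $K_1+K_2+K_3>k_1$, then $K_2+K_3\le k_2$.

**Theorem 3 (Rank splitting into any number of blocks).** *Let $N=3$ and $k_3\ge2$.*

1. *If (C1)–(C5) hold, every splitting of type $(K_1,\ldots,K_m)$ of every tensor in $\mathbb T(R;k)$ is a grouping.*
2. *If $K_1\ge2$ and one of (C1)–(C5) fails, some tensor in $\mathbb T(R;k)$ has a splitting of this type with $\operatorname{rank}\mathcal G_j>K_j$ for some $j$.*

*Proof.* See Appendices D and E.

When $K_1=1$, the conditions reduce to (C1). Part 1 is then Kruskal's theorem, whose sharpness is shown in [13]. In general, (C2)–(C5) all follow from the single inequality $K_1+K_2<k_2$.

## IV. Examples

A generic $I_n\times R$ factor matrix has k-rank $\min(I_n,R)$.

**Example 1 (Halving the rank).** To split a rank-100 tensor into two blocks of size 50, the theorem of [1] needs two dimensions of at least 100. Theorem 1 applies to generic rank-100 tensors of size $100\times51\times51$.

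**Example 2 (Rank above all dimensions).** Take a generic rank-30 tensor of size $21\times21\times21$. Every splitting of type $(10,10,10)$ or $(19,1,\ldots,1)$ is a grouping. Type $(20,1,\ldots,1)$ violates (C4). For type $(15,15)$ the subspaces are correct, but by (3) each partition carries a 729-dimensional family of splittings.

**Example 3 (Unequal k-ranks).** For $R=9$, $k=(8,8,4)$ and type $(4,4,1)$, only (C4) fails. For $R=15$, $k=(14,9,9)$ and type $(5,5,5)$, only (C5) fails. In both cases the CPD is unique, yet rank splitting can fail.

## V. Conclusions

We have characterised the k-ranks that guarantee rank splitting, for two blocks in every order and for any number of blocks in order 3. The results concern exact decompositions. Necessity refers to the whole family $\mathbb T(R;k)$, so an individual tensor may split correctly under weaker conditions. For order at least four and at least three blocks, Theorem 2 reduces the question to linear algebra within its range, but a full characterisation remains open.

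## Appendix A: Proof of Lemma 1

We first recall a standard bound (cf. [8]). If $\mathbf A$ and $\mathbf C$ have $t$ nonzero columns and $\mathbf C$ has k-rank at least $k$, then

$$\operatorname{rank}(\mathbf A\odot\mathbf C)\ge\min(t,\ \operatorname{rank}\mathbf A+k-1). \tag{4}$$

To see this, let $X$ index a column basis of $\mathbf A$, and let $X'$ consist of $\min(k-1,t-|X|)$ further indices. Consider a linear relation among the $a_r\otimes c_r$, $r\in X\cup X'$. Reduce the second factor modulo $\operatorname{span}\{c_r:r\in X'\}$. The $c_r$ with $r\in X$ stay nonzero, so the coefficients on $X$ vanish. Those on $X'$ then vanish because these $c_r$ are independent.

Now suppose that $T=\{r:a_r\notin P,\ b_r\notin Q\}$ has $t>0$ elements. Let $\mathbf A'$ and $\mathbf B'$ contain the reduced columns indexed by $T$. The hypothesis says $(\mathbf A'\odot\mathbf C_T)\mathbf B'^{\,\top}=0$, so

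$$\operatorname{rank}(\mathbf A'\odot\mathbf C_T)+\operatorname{rank}\mathbf B'\le t.$$

Since $\mathbf B'\ne0$, the first rank is less than $t$, and (4) gives

$$\operatorname{rank}\mathbf A'+\operatorname{rank}\mathbf B'\le t-k+1. \tag{5}$$

Partition $T^c$ into $S_A$ and $S_B$, with $a_r\in P$ on $S_A$ and $b_r\in Q$ on $S_B$. The space $P+\operatorname{span}\{a_r:r\in T\}$ contains every $a_r$ with $r\notin S_B$. Hence $\dim P+\operatorname{rank}\mathbf A'\ge\operatorname{rank}\mathbf A-|S_B|$. Adding the analogous inequality for $\mathbf B$ gives

$$\operatorname{rank}\mathbf A'+\operatorname{rank}\mathbf B'\ge\operatorname{rank}\mathbf A+\operatorname{rank}\mathbf B-(R-t)-R\ge t-k+2.$$

This contradicts (5). ∎

## Appendix B: Proof of Sufficiency in Theorem 1

For $J\subseteq[m]$, let $K_J$, $\mathcal G_J$ and $U_J^{(n)}$ denote the sums over $j\in J$. We use two elementary facts.

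- **(F1)** A subspace of dimension at most $p<k_n$ contains at most $p$ columns of $\mathbf B^{(n)}$, and is spanned by them if it contains $p$. In particular, if $L_n(S)=\sum_iL_n(S_i)$ and $|S|=\sum_i|S_i|<k_n$, then $S$ is the disjoint union of the $S_i$.
- **(F2)** If the vectors $b_r^{(n)}$, $r\in S$, are independent, then the mode-$l$ space of $\mathcal Y_S$ is $L_l(S)$ for every $l\ne n$.

The next two lemmas do not use the ordering of the $k_n$.

**Lemma 2.** *Let $N=3$, assume (1), and let $\{n,n',n''\}=\{1,2,3\}$. If $d_{n'}<K_J<k_n$, there is a set $S$ with $|S|=K_J$ and*

$$U_J^{(n)}=L_n(S),\qquad U_{J^c}^{(n')}=L_{n'}(S^c),\qquad U_J^{(n'')}\supseteq L_{n''}(S).$$

*The reduction $\pi$ of mode $n'$ modulo $L_{n'}(S^c)$ satisfies $\pi\mathcal G_J=\pi\mathcal Y_S$ and annihilates no term of $\mathcal Y_S$. The rank bounds on the blocks are needed only in modes $n$ and $n'$.*

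*Proof.* Reduction modulo $P=U_J^{(n)}$ and $Q=U_{J^c}^{(n')}$ annihilates every block. By Lemma 1, each $r$ has $b_r^{(n)}\in P$ or $b_r^{(n')}\in Q$. Since $K_J<k_n$ and $R-K_J<k_{n'}$, (F1) allows at most $K_J$ indices of the first kind and at most $R-K_J$ of the second. So the two kinds form a partition $S,S^c$, and the corresponding vectors span $P$ and $Q$. This gives the assertions about $\pi$. By (F2), the mode-$n''$ space of $\pi\mathcal Y_S=\pi\mathcal G_J$ is $L_{n''}(S)$, which proves the inclusion. ∎

**Lemma 3.** *Let $N=3$, $k_1=R$, $k_2+k_3\ge R+2$ and $K_1<k_2$. Then every splitting is a grouping, even if the rank bounds are imposed only in modes 1 and 2.*

*Proof.* By (4), $\mathbf B^{(2)}\odot\mathbf B^{(3)}$ has full column rank. The mode-1 space of $\mathcal Y$ is therefore $L_1([R])$, of dimension $R$. Hence $L_1([R])=\bigoplus_jU_j^{(1)}$ and $\dim U_j^{(1)}=K_j$.

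Apply Lemma 2 with $J=\{i\}$ and $(n,n')=(2,1)$. It shows that $U^{(1)}_{[m]\setminus\{i\}}$ is spanned by columns of $\mathbf B^{(1)}$. These columns are independent, so the same is true of

$$U_j^{(1)}=\bigcap_{i\ne j}U^{(1)}_{[m]\setminus\{i\}}.$$

Thus $U_j^{(1)}=L_1(S_j)$ for a partition of $[R]$. Projecting mode 1 onto this summand along the others gives $\mathcal G_j=\mathcal Y_{S_j}$. ∎

*Condition (2).* Merge modes $3,\ldots,N$. Applying (4) repeatedly to subsets of columns shows that the merged factor matrix has k-rank at least

$$k_*=\min\Big(R,\ 1+\sum_{n\ge3}(k_n-1)\Big).$$

By (2), $k_2+k_*\ge R+2$, so Lemma 3 applies.

*Condition $k_2=R$.* This is the case of [1], and we include a short proof. Put $c_r=b_r^{(3)}\circ\cdots\circ b_r^{(N)}$, rescaled so that proportional $c_r$ are equal. For $n=1,2$, (F2) gives $L_n([R])=U_1^{(n)}\oplus U_2^{(n)}$. Use the columns of $\mathbf B^{(n)}$ as a basis of this space.

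Fix $j$, and let $\Pi$ and $\Lambda$ be the projectors onto $U_j^{(1)}$ and $U_j^{(2)}$ along the other summands. Then $\mathcal G_j=\mathcal Y\times_1\Pi=\mathcal Y\times_2\Lambda$, so $\Pi_{rs}c_s=\Lambda_{sr}c_r$. Thus $\Pi$ is block diagonal, with one block $\Pi_\gamma$ for each class $\gamma$ of equal $c_r$. It follows that $\mathcal G_j=\sum_\gamma\Pi_\gamma\circ c_\gamma$ has rank at most $\operatorname{rank}\Pi=K_j$. Equality holds because $\mathcal Y$ has rank $R$. ∎

## Appendix C: Proof of Theorem 2

### Order 3

We prove a stronger statement, which is also needed for Theorem 3. Call block $j$ *small* if $K_j<k_3$.

**Lemma 4.** *Assume $N=3$, (C1), (C2), $K_2<k_3$, and $m=2$ or $K_1\le k_1-2$. Then there is a partition with $|S_j|=K_j$ such that $U_j^{(n)}=L_n(S_j)$ for $n=1,2$, and also for $n=3$ if block $j$ is small.*

*Proof.* From (C1) and $d_1\le d_2\le d_3$ we have

$$k_3\ge d_1+d_2+2,\qquad k_2\ge2d_1+2,\qquad k_1\ge2d_2+2. \tag{6}$$

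For a small block, define $S_j=\{r:b_r^{(3)}\in U_j^{(3)}\}$. Let $\{n,n'\}=\{1,2\}$ and $d=d_{n'}$. We show, first for $n=2$ and then for $n=1$, that every small block satisfies

$$|S_j|=K_j,\qquad U_j^{(n)}=L_n(S_j),\qquad U_j^{(3)}=L_3(S_j). \tag{7}$$

*Step 1. Let $J$ be a set of small blocks with $d<K_J<k_n$, and suppose $|J|=1$ or $K_J\ge d+2$. Then (7) holds for all $j\in J$.*

Take $S$ and $\pi$ from Lemma 2. If $|J|=1$, that lemma and (F1) give (7).

Otherwise put $p=K_J$ and consider $\pi\mathcal Y_S=\sum_{j\in J}\pi\mathcal G_j$. This tensor has $p$ terms. Its k-ranks in modes $n$, $3$ and $n'$ are at least $p$, $q=\min(p,k_3)$ and $p-d$. The last bound holds because any $p-d$ indices of $S$, together with $S^c$, select $k_{n'}$ columns.

By (6), $q+(p-d)\ge p+2$. Also $K_j<q$ for all $j\in J$. Lemma 3 therefore gives $\pi\mathcal G_j=\pi\mathcal Y_{T_j}$ with $|T_j|=K_j$. By (F2), $L_l(T_j)\subseteq U_j^{(l)}$ for $l=n,3$. Dimensions force equality, and $T_j=S_j$ by (F1).

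*Step 2. Every small block $j$ satisfies (7).*

Call block $i$ *tiny* if $K_i\le d$. Tiny blocks are small by (6). There are four cases.

1. Block $j$ is not tiny. Apply Step 1 to $J=\{j\}$.

2. Block $j$ is tiny, and the tiny blocks have total size at least $d+2$. Add tiny blocks to $\{j\}$ until the total first reaches $d+2$. The resulting set has $K_J\le2d+1<k_n$, so Step 1 applies.

3. Block $j$ is tiny and block 2 is not. Take $J=\{2,j\}$, so that $K_J\ge d+2$. If $K_1>d_n$, then $K_J\le R-K_1<k_n$. Otherwise $K_J\le d_n+d<k_3\le k_n$. Again Step 1 applies.

4. Blocks $j$ and 2 are tiny, and the tiny blocks have total size at most $d+1$. Then $j\ne1$ and $R-K_1\le d+1$. Also $m\ge3$, since $m=2$ and (C2) would give $K_2>d_2$. As $K_1\le k_1-2$, this case is impossible for $n=2$.

   So $n=1$, and by (C2) the set $J=\{2,\ldots,m\}$ has $K_J=d_2+1<k_3$. Take $S$ and $\pi$ from Lemma 2. By the completed case $n=2$, we have $L_3(S)\subseteq\sum_{i\in J}L_3(S_i)$. Dimensions force equality, so $S=\bigsqcup_{i\in J}S_i$ by (F1). Project mode 3 of $\pi\mathcal G_J=\pi\mathcal Y_S$ onto $L_3(S_j)$ along the other summands. This gives $\pi\mathcal G_j=\pi\mathcal Y_{S_j}$, and (7) follows from (F2).

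*Step 3. The sets form a partition.*

Suppose first that all blocks are small. Step 2 with $n=2$ produced a set $J$ with $d_1<K_J<k_2$. Lemma 2 gives

$$L_2(S)=\sum_{j\in J}L_2(S_j),\qquad L_1(S^c)=\sum_{j\notin J}L_1(S_j).$$

By (F1), the $S_j$ partition $[R]$.

Otherwise block 1 is the only block that is not small, and $d_2<K_1<k_2$. Apply Lemma 2 to $J=\{1\}$, with $(n,n')=(1,2)$ and with $(n,n')=(2,1)$. In both cases (F1) gives $S^c=\bigsqcup_{j\ge2}S_j$. So the same set $S$ occurs twice, and we put $S_1=S$. ∎

### Order at least 4

Put $k=k_N$. Divide the blocks into the least possible number $g$ of groups, each of total size at most $k-1$. Then $g\ge2$, and any two groups have total size at least $k$. Averaging over pairs gives $gk\le2R\le N(k-1)+1<Nk$. Hence $g\le N-1$.

Fix a group $J$ and a mode $n\ne N$. Assign $J$ to mode $n$, and the other groups to distinct modes outside $\{n,N\}$. Let $J_l$ be the group of mode $l$, possibly empty. Put $P_l=U_{J_l}^{(l)}$ and $p_l=K_{J_l}$. Reducing every mode $l$ modulo $P_l$ annihilates $\mathcal Y$.

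Suppose some terms $\mathcal X_r$ survive. Their images sum to zero, so they contain a minimal dependent family, indexed by $T$. The mode-$N$ vectors of this family are dependent, and $P_N=0$, so $|T|>k$. Its reduced mode-$l$ vectors therefore have rank at least $k-p_l$ for every $l$. By (P3),

$$|T|-2\ge\sum_l(k-p_l-1)\ge R-1,$$

which is impossible. Thus no term survives. By (F1) and $\sum_lp_l=R$, the sets $T_l=\{r:b_r^{(l)}\in P_l\}$ partition $[R]$, with $|T_l|=p_l$ and $P_l=L_l(T_l)$.

Let $\pi$ reduce all modes except $n$. Then $\pi\mathcal Y_{T_n}=\sum_{j\in J}\pi\mathcal G_j$. The left side has nonzero terms and full column rank in modes $n$ and $N$.

Some mode $l\notin\{n,N\}$ has $p_l\le k-2$. Otherwise $R\ge(N-2)(k-1)+1\ge N(k-1)/2+1>R$. In this mode the reduced vectors indexed by $T_n$ are pairwise independent. Merge the modes outside $\{n,N\}$ and apply Lemma 3. It gives $\pi\mathcal G_j=\pi\mathcal Y_{S_j}$ with $|S_j|=K_j$ for $j\in J$. If $|J|=1$, this is immediate.

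By (F2), $U_j^{(n)}=L_n(S_j)$ and $U_j^{(N)}=L_N(S_j)$. The second equality and (F1) show that $S_j$ does not depend on $n$. Varying $n$ and $J$ identifies all the subspaces. Finally, (F1) gives $T_l=\bigsqcup_{j\in J_l}S_j$, so the $S_j$ partition $[R]$. ∎

## Appendix D: Proof of Sufficiency in Theorem 3

We use induction on $m$. For $m=2$, (C3) gives $k_1=R$, and Lemma 3 applies.

Let $m\ge3$. It suffices to find one block with $\mathcal G_j=\mathcal Y_S$ and $|S|=K_j$. Indeed, remove that block and those terms, and put $R'=R-K_j$ and $k_n'=\min(k_n,R')$. The conditions are inherited:

- If $k_2\ge R'$, (C1) follows from $k_3'\ge2$. Otherwise only $k_1$ can decrease, and by at most $K_j$, so (C1) again holds.
- Conditions (C2), (C3) and (C5) persist because the ordered block sizes do not increase, their sums are at most $R'$, and each size is less than $R'$.
- Suppose at least three blocks remain and the two largest add up to $k_1'$. Then $k_1'<R'$, so $k_1'=k_1$. By (C3), the two largest sizes are unchanged, and (C4) persists.

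**Case 1: $K_2\ge k_3$.** By (C3), (C4) and (6), we have $K_1+K_2<k_1$ and $K_1\ge K_2>d_2$. Apply Lemma 2 with $(n,n')=(1,2)$ to $\{1\}$, $\{2\}$ and $\{1,2\}$, obtaining sets $T_1$, $T_2$ and $T$. Apply it with $(n,n')=(2,1)$ to $\{1\}$, obtaining $T'$. Then

$$L_1(T)=L_1(T_1)+L_1(T_2),\qquad L_2(T_2^c)=U_1^{(2)}+U^{(2)}_{\{3,\ldots,m\}}=L_2(T')+L_2(T^c).$$

Since $|T|<k_1$ and $|T_2^c|<k_2$, (F1) gives $T=T_1\sqcup T_2$ and $T'=T_1$. Hence

$$\mathcal G_1-\mathcal Y_{T_1}\in L_1(T_1)\otimes L_2(T_1)\otimes\mathbb R^{I_3},$$

where $I_3$ is the third dimension of $\mathcal Y$.

Reduce mode 1 modulo $L_1(T_2)$ and mode 2 modulo $L_2(T^c)$. This annihilates all other blocks and all terms outside $T_1$, so it annihilates $\mathcal G_1-\mathcal Y_{T_1}$. It is injective on the displayed space, by the same bounds on $|T|$ and $|T_2^c|$. Thus $\mathcal G_1=\mathcal Y_{T_1}$.

**Case 2: $K_2<k_3$.** Conditions (C3) and (C4) give $K_1\le k_1-2$, so Lemma 4 applies. We distribute the blocks $1,\ldots,m-1$ among three sets $J_1,J_2,J_3$ so that

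$$K_{J_n}+K_m\le k_n\quad\text{whenever }J_n\ne\emptyset. \tag{8}$$

Block 1 fits in $J_1$ by (C3). Block 2 then fits in $J_1$ or $J_2$ by (C5). Continue in order, and suppose that a block $i$ with $3\le i<m$ fits nowhere. Put $s=K_1+\cdots+K_{i-1}$ and $x=K_i+K_m$. Then $K_{J_n}+x>k_n$ for all three $n$, so $s+3x>2R$ by (C1). But $x\le s$ and $s+x\le R$ give $s+3x\le2R$. This contradiction proves (8).

Block $m$ and all blocks in $J_3$ are small. Reduce each mode $n$ modulo $L_n\big(\bigcup_{j\in J_n}S_j\big)$. By Lemma 4, this annihilates $\mathcal G_j$ and $\mathcal Y_{S_j}$ for every $j<m$, and hence also $\mathcal G_m-\mathcal Y_{S_m}$. By (8), it is injective on $\bigotimes_nL_n(S_m)$, which contains this difference. Thus $\mathcal G_m=\mathcal Y_{S_m}$. ∎

## Appendix E: Proof of Necessity in Theorems 1 and 3

In both theorems $K_1\ge2$ and $R\ge3$. Increasing the $k_n$ shrinks $\mathbb T(R;k)$. We may therefore assume that $k$ is maximal among the ordered tuples that violate the conditions of the theorem. Every such tuple has $k_2<R$.

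### Kruskal's condition fails

Maximality gives

$$\sum_n(k_n-1)=2R-2,\qquad k_3\ge2,\qquad K_1\le k_2.$$

Indeed, if the sum were smaller, we could increase $k_1$ when $k_1<R$, or else $k_2$ when $k_2<R-1$, or else $k_3$ from 1 to 2. The value of the sum and $k_2<R$ then force $k_3\ge2$. If $k_2<K_1$, we could increase $k_2$, or $k_1$ when $k_1=k_2$, and (C2) would still fail.

Put $v_n(t)=(1,t,\ldots,t^{k_n-1})^\top$ and $\mathcal X(t)=v_1(t)\circ\cdots\circ v_N(t)$. The entries of $\mathcal X(t)$ have degree at most $2R-2$. Choose distinct nonzero reals $t_1,\ldots,t_{2R-2}$. The residues of $\mathcal X(t)/\big(t^2\prod_i(t-t_i)\big)$ sum to zero, so

$$\alpha\mathcal X'(0)+\beta\mathcal X(0)+\sum_{i=1}^{2R-2}\lambda_i\mathcal X(t_i)=0,$$

with $\alpha$ and all $\lambda_i$ nonzero. By (P2), $\mathcal Y=-\sum_{i\le R}\lambda_i\mathcal X(t_i)$ belongs to $\mathbb T(R;k)$.

Let $\mathcal G_1$ be $\alpha\mathcal X'(0)+\beta\mathcal X(0)$ plus $K_1-2$ of the terms with $i>R$. Distribute the remaining $R-K_1$ terms among the other blocks. This is a splitting, because the mode-$n$ space of $\mathcal G_1$ lies in the span of $v_n(0)$, $v_n'(0)$ and the $K_1-2$ chosen vectors $v_n(t_i)$.

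For $n=1,2$ these $K_1$ vectors are independent, since $K_1\le k_2$. Use them as bases, and put $c(t)=v_3(t)\otimes\cdots\otimes v_N(t)$. Contracting modes $3,\ldots,N$ of $\mathcal G_1$ with a functional $h$ gives

$$\mathbf M(h)=\begin{bmatrix}\beta h(c(0))+\alpha h(c'(0))&\alpha h(c(0))\\ \alpha h(c(0))&0\end{bmatrix}\oplus\operatorname{diag}\big(\lambda_ih(c(t_i))\big).$$

For generic $h$ this matrix is invertible. Since $k_3\ge2$, there is an $h_0$ with $h_0(c(0))=0$ and $h_0(c'(0))=1$. The leading $2\times2$ block of $\mathbf M(h_0)\mathbf M(h)^{-1}$ is then nonzero and nilpotent. A CPD of $\mathcal G_1$ with at most $K_1$ terms would make this product diagonalisable. Hence $\operatorname{rank}\mathcal G_1>K_1$.

### Kruskal's condition holds

It suffices to construct infinitely many splittings of one tensor. Only finitely many are groupings, and by (P1) each of the others has a block with $\operatorname{rank}\mathcal G_j>K_j$.

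Take $\mathbf B^{(n)}$ of size $k_n\times R$ and k-rank $k_n$. We start from a grouping $\mathcal G_j=\mathcal Y_{S_j}$ and deform it with a parameter $t$.

*(C2) fails.* Choose $r\in S_1$ and $s\in S_2$, and put $\mathcal E=b_r^{(1)}\circ b_s^{(2)}\circ\cdots\circ b_s^{(N)}$. Use the blocks $\mathcal G_1+t\mathcal E$ and $\mathcal G_2-t\mathcal E$. The first has its mode-1 space in $L_1(S_1)$, and the other modes have dimension $k_n\le K_1$. The second is still a sum of at most $K_2$ rank-1 tensors.

*(C3) fails.* Each intersection $L_n(S_1)\cap L_n(S_2)$ contains a nonzero vector $u_n$. Use $\mathcal G_1+t\mathcal E$ and $\mathcal G_2-t\mathcal E$ with $\mathcal E=u_1\circ\cdots\circ u_N$.

For $m=2$, condition (2) is equivalent to (1), (C2) and (C3) together, so Theorem 1 is proved. From now on $N=3$, $m\ge3$, and (C1)–(C3) hold.

*(C4) fails with $K_2=1$.* Here $K_1=k_1-1$, $S_2=\{r\}$ and $S_3=\{s\}$. Each $L_n(S_1)$ has codimension at most one, so it contains a nonzero vector $u_n$ of the plane $L_n(\{r,s\})$. Put $\mathcal E=u_1\circ u_2\circ u_3$.

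On these three planes, $\mathcal X_r+\mathcal X_s+t\mathcal E$ is a $2\times2\times2$ tensor. Its matrix pencil is regular with two distinct real eigenvalues at $t=0$, and hence for all small $t$. It is therefore a sum of two rank-1 tensors. Use them as blocks 2 and 3, and use $\mathcal G_1-t\mathcal E$ as block 1.

*(C4) fails with $K_2\ge k_3$.* Choose $s\in S_3$ and put $c=b_s^{(3)}$. Since $K_1+K_2=k_1\ge k_2$, we can write $b_s^{(1)}=u_1+u_2$ and $b_s^{(2)}=v_1+v_2$, with $u_i\in L_1(S_i)$ and $v_i\in L_2(S_i)$. Both $u_1$ and $v_1$ are nonzero because $K_2<k_2$. For $t\ne0$, replace $\mathcal X_s$ in block 3 by

$$(tu_1+u_2)\circ(v_1+t^{-1}v_2)\circ c=\mathcal X_s+(t-1)\,u_1\circ v_1\circ c+(t^{-1}-1)\,u_2\circ v_2\circ c.$$

Subtract the last two terms from blocks 1 and 2, respectively. The rank bounds persist because $L_3(S_1)=L_3(S_2)=\mathbb R^{k_3}$.

*(C5) fails.* For $n=2,3$, choose $\mathbf B^{(n)}$ generically subject to

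$$\sum_{r\in S_1}b_r^{(n)}=\sum_{r\in S_2}b_r^{(n)}=\sum_{r\in S_3}b_r^{(n)}=:w_n.$$

Since $K_2+K_3>k_2\ge k_3$, a set of $k_n$ indices contains at most one of $S_1,S_2,S_3$. Its columns can therefore be prescribed arbitrarily, with the constraints met by columns outside the set. So a generic choice has k-rank $k_n$ and $w_n\ne0$.

Since $K_1+K_2+K_3>k_1>K_1$, there are vectors $u_j\in L_1(S_j)$, not all zero, with $u_1+u_2+u_3=0$. The blocks $\mathcal G_j+t\,u_j\circ w_2\circ w_3$, $j=1,2,3$, give the required family. ∎
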